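# Escaping Higher-Order Saddle Points: Exact Oracle Complexity and a Recursive Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods find second-order stationary points at a cost that is only polylogarithmic in the dimension $d$. Such points can still be saddle points. We determine the cost of going further. For every $p\ge3$ and $0\le q\le p$, finding an $\epsilon$-approximate local minimum of order $p$ from derivatives of order at most $q$ has randomized query complexity
$$\Theta\big(d^{\,p-q}\,\epsilon^{-(p+1)/p}\big),$$
provided that $d\ge\epsilon^{-a}$ for some fixed $a>0$. In particular, third-order local minima take $\Theta(d^2\epsilon^{-4/3})$ gradients. The proof rests on a new lower bound for tensor PCA with adaptive, exact measurements.

We also show that the polynomial dependence on $d$ disappears at order three if the tolerance on the third derivative is relaxed by a factor $\sqrt d$. A stochastic recursive gradient method then needs $\widetilde O(n+\min\{\sqrt n\,\epsilon^{-2},n^{3/4}\epsilon^{-5/3}\})$ stochastic gradients for finite sums and $\widetilde O(\epsilon^{-3})$ for online problems.

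## 1 Introduction

Nonconvex optimization algorithms aim for local minima, and their theory usually delivers second-order stationary points. Perturbed gradient descent [Jin et al., 2017] and its recursive stochastic version SSRGD [Li, 2019] reach such points from gradients alone, with a polylogarithmic dependence on $d$. The optimal rates for first- and second-order stationarity are now largely known [D. Zhou, 2026; Zhang et al., 2026; Peng et al., 2026; Q. Zhou, 2026].

Second-order conditions do not exclude degenerate saddle points, such as the origin for $f(x)=x^3$. Anandkumar and Ge [2016] therefore studied local minima of higher order. They gave a polynomial-time algorithm for order three, whose bound on the third derivative loses a factor of order $d^{3/2}$. They also proved NP-hardness for order four. Cartis et al. [2020] bounded the number of iterations needed at every order. Both works assume access to the higher derivative tensors.

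Jin et al. [2021] asked whether simple variants of gradient descent can find third-order stationary points efficiently. They expected that the overhead would no longer be logarithmic. We determine this overhead at every order, and we give a gradient method for order three.

**Table 1.** Query complexity of approximate local minima. The parameter $Q$ is introduced in Definition 1.

| Result | Order | Oracle | Queries |
|---|---|---|---|
| Jin et al. [2017] | 2 | gradient | $\widetilde O(\epsilon^{-2})$ |
| SSRGD [Li, 2019] | 2 | component gradient | $\widetilde O(\sqrt n\,\epsilon^{-2}+n\epsilon^{-3/2})$ |
| Agarwal et al. [2017]; Q. Zhou [2026] | 2 | component gradient and Hessian-vector product | $\widetilde O(n+\min\{\sqrt n\,\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\})$ |
| Anandkumar and Ge [2016] | 3 | derivatives up to order 3 | $\mathrm{poly}(d,1/\epsilon)$ |
| **Theorem 1**, $Q=O(1)$ | $p\ge3$ | derivatives up to order $q$ | $\Theta(d^{p-q}\epsilon^{-(p+1)/p})$ |
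| **Theorem 2**, $Q=O(d)$ | 3 | component gradient | $\widetilde O(n+\min\{\sqrt n\,\epsilon^{-2},n^{3/4}\epsilon^{-5/3}\})$ |
| **Theorem 3**, $Q=O(d)$ | 3 | online stochastic gradient | $\widetilde O(\epsilon^{-3})$ |

**Note:** A row of order $p$ assumes a Lipschitz $p$-th derivative.

### 1.1 Our Contributions

- **Exact complexity at every order $p\ge3$.** Rebuilding the whole $p$-th derivative by finite differences at every step is optimal up to a constant factor. The lower bound holds for all randomized algorithms. So the logarithmic cost of escaping saddle points ends at order two. Even with full Hessians, order three costs a factor $d$.
- **A lower bound for adaptive tensor PCA.** At any constant signal-to-noise ratio, finding a spike in an $m\times\dots\times m$ tensor of order $p\ge3$ takes $\Omega(m^p)$ adaptive, exact linear measurements.
- **A gradient method for order three.** It stores no matrix or tensor, and it reduces the loss in the third derivative from $d^{3/2}$ to $d^{1/2}$. Reducing the exponent further in polynomial time would improve the known approximation ratio for the tensor spectral norm.

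## 2 Preliminaries

**Notation:** For vectors, $\|\cdot\|$ is the Euclidean norm, and for derivatives it is the operator norm. We write $\|\cdot\|_F$ for the Frobenius norm and $\|z\|_A^2=z^\top Az$. The spectral norm of a tensor is $\|X\|_{\rm op}=\max\langle X,u_1\otimes\dots\otimes u_p\rangle$, taken over unit vectors $u_i$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change between lines. The notation $\widetilde O$ hides logarithms of all parameters.

**Assumption 1.** The derivative $\nabla^pf$ is $M$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Definition 1.** Let $Q\ge1$ and $\delta=M^{1/p}\epsilon^{(p-1)/p}$. A point $x$ is an *$(\epsilon,Q)$-local minimum of order $p$* if $\|\nabla f(x)\|\le\epsilon$ and
$$f(x+z)\ge f(x)+\langle\nabla f(x),z\rangle-\tfrac\delta2\|z\|^2-QM\|z\|^{p+1}\qquad\text{for all }z.\tag{1}$$

For $p=1$ this is an $\epsilon$-first-order stationary point. For $p=2$ it is exactly an $(\epsilon,\sqrt{M\epsilon})$-second-order stationary point, for any $Q$. For fixed $Q$, limits of such points as $\epsilon\to0$ satisfy $f(x+z)\ge f(x)-QM\|z\|^{p+1}$. They are thus local minima of order $p$ in the sense of Anandkumar and Ge [2016].

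An *order-$q$ query* at $x$ returns $f(x),\nabla f(x),\dots,\nabla^qf(x)$. Let $\mathcal F_p(d)$ consist of the functions on $\mathbb R^d$ with $f(0)-\inf f\le1$ whose derivatives of orders $1,\dots,p$ are $1$-Lipschitz. Let $\mathcal N_{p,q}(d,\epsilon,Q)$ be the least number of order-$q$ queries with which a randomized algorithm meets Definition 1, with $M=1$ and probability $2/3$, for every $f\in\mathcal F_p(d)$.

For the algorithm we consider the *finite-sum problem* $f=\frac1n\sum_{i=1}^nf_i$ and the *online problem* $f=\mathbb E_if_i$, in the model of Li [2019].

**Assumption 2.** Each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.

**Assumption 3** (online problem only). For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$.

As usual, a product $\nabla^2f_i(x)u$ counts as two stochastic gradients, since a difference quotient gives it to any precision [Allen-Zhu and Li, 2018]. This is the only use of $\rho$.

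## 3 Recursive Gradient Descent with Probes

Here $p=3$. We rescale $x$ and $f$ so that $M=\epsilon=\delta=1$. This replaces $L$, $\Delta$ and $\sigma$ by
$$LM^{-1/3}\epsilon^{-2/3},\qquad \Delta M^{1/3}\epsilon^{-4/3},\qquad \sigma/\epsilon.\tag{2}$$

The algorithm uses two standard routines, provided by Proposition 5. Both work with a subsampled Hessian $\hat H$ satisfying $\|\hat H-\nabla^2f(x)\|\le1/32$.

- $\mathrm{Curv}(x)$ returns a unit vector $e$ and a number $\lambda$ with $e^\top\nabla^2f(x)e\le-\lambda$ and $\nabla^2f(x)\succeq-(\lambda+\frac18)I$.
- $\mathrm{Filter}(x,\mu)$ draws a uniform unit vector $g$ and returns $\frac12\mu^{3/2}(\hat H+\mu I)^{-1}g$, with error at most $1/(100L\sqrt d)$.

Below, $\varsigma$ is a fresh uniform sign and $\iota$ is a sufficiently large logarithmic factor.

> **Probe$(x,z,\mu)$.** Run Curv at $x+z$ and at $x-z$. Let $y$ be the point with the larger $\lambda$, and let $(e,\lambda)$ be its output. If $\lambda\ge5\mu$, *jump* to $y+\varsigma\sqrt\lambda\,e$.
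>
> **Escape$(x)$.** The call ends at its first jump.
> 1. Let $(e,\lambda)=\mathrm{Curv}(x)$. If $\lambda\ge1/8$, jump to $x+\varsigma\sqrt\lambda\,e$.
> 2. For each $\mu\in\{1,2,4,\dots\}$ with $\mu\le4L$, run $\mathrm{Probe}(x,\mathrm{Filter}(x,\mu),\mu)$ independently $\iota$ times.
> 3. Accept $x$.
>
> **Algorithm 1.** Set $x=x_0$, refresh $v$, and repeat:
> 1. If $\|v\|\ge1/2$, let $x^+=x-v/(4L\|v\|)$. Otherwise run $\mathrm{Escape}(x)$. Output $x$ if it is accepted, and let $x^+$ be the target of the jump if not.
> 2. If the distance travelled since the last refresh, including this step, exceeds $\sqrt B/L$, refresh $v$ at $x^+$. Otherwise draw $b=1+\lceil\iota L\sqrt B\,\|x^+-x\|\rceil$ samples and set
> $$v\leftarrow v+\tfrac1b\textstyle\sum_i\big(\nabla f_i(x^+)-\nabla f_i(x)\big).$$
> 3. Set $x\leftarrow x^+$.

For finite sums, $B=n$ and a refresh computes the full gradient. For online problems, $B=1+\sigma^2$ and a refresh averages $\lceil\iota B\rceil$ stochastic gradients.

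The estimator is that of SARAH and SPIDER [Nguyen et al., 2017; Fang et al., 2018]. The rule for batch sizes and refreshes follows Q. Zhou [2026]. Long negative-curvature steps under third-order smoothness come from Carmon et al. [2017] and Yu et al. [2018]. The new part is Step 2 of Escape.

For $n=1$, Curv and Filter can each be run as $\widetilde O(L)$ steps of plain gradient descent on a quadratic. Algorithm 1 then consists of gradient steps and random jumps.

## 4 Convergence Results

### 4.1 Exact Complexity at Every Order

**Theorem 1.** Let $p\ge3$, $0\le q\le p$ and $a>0$. There is $C=C(p,a)$ such that, whenever $Q\ge1$, $\epsilon\le(CQ)^{-p}$ and $d\ge\max\{\epsilon^{-a},(CQ)^8\}$,
$$(CQ)^{-(p+13)}\,d^{\,p-q}\epsilon^{-(p+1)/p}\ \le\ \mathcal N_{p,q}(d,\epsilon,Q)\ \le\ C\,d^{\,p-q}\epsilon^{-(p+1)/p}.$$

The bounds match for every constant $Q$, and they match up to $d^{o(1)}$ when $Q=d^{o(1)}$. The lower bound uses (1) only for $\|z\|=O(\epsilon^{1/p})$. The upper bound is deterministic and counts queries, not arithmetic operations.

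### 4.2 Nonconvex Finite-sum and Online Problems

In the next two theorems, $p=3$ and $\epsilon\le\min\{\Delta^{3/4}M^{1/4},L^{3/2}M^{-1/2}\}$. A run that exceeds its budget is restarted.

**Theorem 2.** Under Assumptions 1 and 2, an $(\epsilon,800d)$-local minimum of order three of a finite sum can be found with probability $1-\zeta$ using
$$\widetilde O\Big(n+\min\Big\{\frac{\sqrt n\,L\Delta}{\epsilon^2},\ \frac{n^{3/4}L^{1/2}M^{1/6}\Delta}{\epsilon^{5/3}}\Big\}\Big)$$
stochastic gradients. Algorithm 1 attains the first term of the minimum. The accelerated version in Appendix B.2 attains the second.

**Theorem 3.** Under Assumptions 1–3, Algorithm 1 finds such a point for an online problem with probability $1-\zeta$ using
$$\widetilde O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta\sigma}{\epsilon^3}+\frac{L^2\Delta}{M^{1/3}\epsilon^{8/3}}\Big)$$
stochastic gradients.

These guarantees go beyond second-order stationarity only when $\epsilon$ is small enough that $d\lesssim L/\delta$. The next statement explains the choice $Q=O(d)$.

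**Proposition 1.** Suppose that $(\epsilon,Q)$-local minima of order three can be computed in time $\mathrm{poly}(d,1/\epsilon)$ when $L,M,\Delta=O(1)$, for some $Q=Q(d)\le d$. Then the spectral norm of a tensor in $\mathbb R^{m\times m\times m}$ can be approximated within a factor $O(\sqrt{Q(3m)})$ in polynomial time.

The best polynomial-time ratio we know of is $O(\sqrt{m/\log m})$ [So, 2011]. A constant ratio is impossible under the exponential time hypothesis [Barak et al., 2012].

## 5 Overview of the Proofs

### 5.1 The Lower Bound

**Hiding one descent direction.** We use the spiked tensor model of Richard and Montanari [2014]. Let $v_1,\dots,v_p\sim N(0,I_m)$, let $G$ have standard Gaussian entries, and let all of these be independent. Put
$$V=v_1\otimes\dots\otimes v_p,\qquad X=m^{-p/2}V+\frac{G}{\lambda\sqrt m}.\tag{3}$$

**Lemma 1 (Adaptive Measurements).** Let $p\ge3$, $\lambda\ge1$ and $m\ge C\lambda^8$. Suppose an algorithm adaptively chooses at most $c\lambda^{-12}m^p$ tensors $E$ and learns each $\langle X,E\rangle$ exactly. Let $\Pi$ be the orthogonal projection onto their span. Then $\|\Pi V\|_F\le m^{p/2}/\lambda$ with probability at least $3/4$.

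The proof starts from a truncated likelihood ratio, as in the matrix lower bound of Simchowitz et al. [2018]. Tracking the total information is not enough, since that bound allows geometric growth, as in the power method. We therefore track two quantities.

1. If the algorithm has information $\theta m$ about all factors jointly, then it has only $O(\lambda^2\theta^{p-1}m)$ about each single factor.
2. Joint information alone lets the measured subspace capture only an $O(\theta^2)$ fraction of the spike's energy. Capturing more requires information about a single factor.

For $p\ge3$ both effects are at least quadratic in $\theta$, so a small $\theta$ cannot grow.

**From a tensor to a function.** Fix $Q'\ge1$. Call $x$ *$r$-stable* for $F$ if
$$\|\nabla F(x)\|\le r^p\quad\text{and}\quad F(x+z)\ge F(x)-r^{p+1}-Q'\|z\|^{p+1}\ \text{ for all }z.$$

**Definition 2.** Let $\varphi\ge0$ be a fixed function with $\varphi(0)=0$, and let $h$ be a random smooth function. For $B,A,N\ge1$, the pair is *$(B,A,r,N)$-hard* if the following hold.

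- **(H1)** $\|\nabla^lh\|\le B$ for $0\le l\le p+1$, and $\nabla^l\varphi$ is $B$-Lipschitz for $1\le l\le p$.
- **(H2)** For every smooth $\Psi:\mathbb R\to\mathbb R$ with $1\le\Psi'\le A$, every $r$-stable point of $\varphi+\Psi\circ h$ satisfies $h\le-2$.
- **(H3)** For every algorithm making order-$q$ queries to $h$, with probability at least $1/2$, no query of index less than $N$ satisfies $h<-1$.

**Lemma 2 (One Saddle Point).** Let $\lambda=CQ'$ and $m\ge C\lambda^8$. There is a $(B,2,1/\lambda,N)$-hard pair on $\mathbb R^{pm}$ with $N\ge c\lambda^{-12}m^{p-q}$, where $B$ depends only on $p$.

**Many saddle points.** Like Carmon et al. [2020], we build a chain whose stages must be passed in order. All of our stages act on the same variables, so each costs the full $d^{p-q}$.

**Lemma 3 (Chaining).** Suppose a $(B,A,r,N)$-hard pair exists. Let $b\ge32$ be an integer, and let $\beta\in(0,1]$ satisfy $r^p<\beta/10$ and $1+2\beta\le A$. Then there is a
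$$\Big(B',\ \frac A{1+2\beta},\ \frac r{(C'b)^{1/(p+1)}},\ \frac{bN}{16}\Big)\text{-hard pair}$$
with $O(b\log(bN))$ additional variables. The constants $B',C'\ge1$ depend only on $B$ and $p$.

Applying Lemma 3 a constant number $K$ of times gives $b^K$ stages with only $\widetilde O(b)$ additional variables. This is why $d\ge\epsilon^{-a}$ suffices.

### 5.2 Finding Third-order Local Minima

We use the units of Section 3 and write $H=\nabla^2f(x)$ and $T=\nabla^3f(x)$. The Hessian at $x\pm z$ is about $H\pm T[z]$. A random slice $T[z]$ retains a $1/\sqrt d$ fraction of a large third derivative, as in the approximation algorithms of Khot and Naor [2008] and So [2011]. So a random neighbor of a degenerate saddle point has negative curvature.

Filter damps the directions of high curvature. Moving to the neighbor then costs less than the negative curvature pays back. The next two lemmas assume that Curv and Filter meet their specifications.

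**Lemma 4 (Probe).** Suppose $\mu\ge1$, $\|z\|^2\le\mu$, $z^\top Hz\le\mu^2$ and $|\langle\nabla f(x),z\rangle|\le\mu^2$. If $\mathrm{Probe}(x,z,\mu)$ jumps to $x^+$, then $\mathbb E_\varsigma f(x^+)\le f(x)-\lambda^2/3$. Otherwise
$$|T[z,u,u]|\le u^\top Hu+6\mu\|u\|^2\qquad\text{for all }u.\tag{4}$$

Inequality (4) parallels one of Nesterov [2021] for convex functions.

**Lemma 5 (Escape).** Let $\|\nabla f(x)\|\le1$. Every jump of $\mathrm{Escape}(x)$ has $\lambda\ge1/8$, length at most $2\sqrt\lambda$, and expected decrease at least $\lambda^2/3$. If $x$ is not a $(1,800d)$-local minimum of order three, then it is accepted with probability at most $2^{-\iota}$.

## 6 Conclusion

Beyond order two, every missing order of derivatives costs a full factor of $d$. At order three this cost can be traded for a factor $\sqrt d$ in the tolerance, and recursive gradient methods then keep their usual rates.

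We have not determined the exact exponent of $Q$ in Theorem 1, or the dependence on $n$ when $Q$ is constant. Our algorithm also uses a curvature search, which SSRGD avoids. We do not know whether uniform perturbations alone suffice at order three.

## A Tools

**Proposition 2** [Latała, 2006]. Let $\mathsf A$ be a tensor of order $k$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors. For $J\ge2$,
$$\|\langle\mathsf A,g_1\otimes\dots\otimes g_k\rangle\|_{L^J}\le C_k\sum_{\mathcal P}J^{|\mathcal P|/2}\|\mathsf A\|_{\mathcal P}.$$
The sum runs over the partitions $\mathcal P$ of the $k$ modes. The norm $\|\mathsf A\|_{\mathcal P}$ is the supremum of $\langle\mathsf A,\bigotimes_{I\in\mathcal P}x_I\rangle$, where each $x_I$ is a tensor on the modes in $I$ with $\|x_I\|_F=1$.

**Proposition 3** (Standard facts).

1. If $\xi$ is bounded, $g\sim N(0,1)$ is independent of $\xi$, and $Y=\xi+g$, then $\mathrm{KL}(Y\,\|\,g)\le\frac12\mathbb E\big[\mathbb E[\xi\mid Y]^2\big]$.
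2. A polynomial $Z$ of degree $k$ in Gaussian variables satisfies $\|Z\|_{L^J}\le J^{k/2}\|Z\|_{L^2}$ for $J\ge2$.
3. $\mathbb E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log\mathbb E_{\mathbb P_0}e^Z$.

Item 1 is the Gaussian log-Sobolev inequality: the density ratio $\mathbb Ee^{\xi y-\xi^2/2}$ has logarithmic derivative $\mathbb E[\xi\mid Y=y]$. Item 2 is hypercontractivity, and item 3 is the Donsker–Varadhan inequality.

**Proposition 4** [Tropp, 2011]. Consider a martingale of $d_1\times d_2$ matrices started at zero. Suppose its increments have norm at most $R$ and both of its predictable quadratic variations have norm at most $w$. Then its norm ever reaches $t$ with probability at most $(d_1+d_2)\exp\big(-\frac{t^2/2}{w+Rt/3}\big)$.

**Proposition 5** [Garber et al., 2016; Agarwal et al., 2017]. Let $\hat H$ be the average of $k$ symmetric matrices of norm $O(L)$, where $L\ge1$. With $\widetilde O(k+k^{3/4}\sqrt L)$ component matrix-vector products, one can do either of the following with high probability.

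1. Find a unit vector $e$ with $e^\top\hat He\le\lambda_{\min}(\hat H)+1/32$.
2. Solve a linear system in $\hat H$, provided that $\hat H\succeq I/2$. The cost is logarithmic in the accuracy.

By Proposition 4, $k=\min\{n,\widetilde O(L^2)\}$ components give $\|\hat H-\nabla^2f(x)\|\le1/32$, with $n=\infty$ in the online case. Item 1 implements Curv, with $\lambda=-e^\top\hat He-1/32$. Item 2, applied to $\hat H+\mu I$, implements Filter.

## B Missing Proofs

### B.1 Proofs for the Exact Complexity

**Proof of Lemma 1.** Let $\theta=c_0\lambda^{-4}$, where $c_0\le1$ is fixed at the end. No constant in the estimates below depends on $c_0$. Put
$$J=\theta m,\qquad S=\lfloor\theta^3m^p\rfloor,\qquad\alpha=\lambda m^{(1-p)/2}.$$
The hypothesis on $m$ lets us assume that $m$ is large and $\theta^2m\ge1$. Hence $J\ge\sqrt m\ge\max\{12,\log(S+1)\}$.

We may assume that the algorithm is deterministic and makes exactly $S$ measurements $E_1,\dots,E_S$. By Gram–Schmidt, we may take them orthonormal. After rescaling, it observes $Y_t=\alpha\langle E_t,V\rangle+g_t$. Here $E_t$ is a function of $Y_{<t}$, and $g_t$ is standard Gaussian given $v=(v_1,\dots,v_p)$ and $Y_{<t}$. Let $\Pi_t$ project onto the span of $E_1,\dots,E_t$, and let $\Pi=\Pi_S$.

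*Step 1: truncation.* Let $\tau$ be the first $t$ with $\alpha^2\|\Pi_tV\|_F^2>J/2$, and let $\tau=S+1$ if there is none. Change the observations to
$$Y_t=\xi_t+g_t,\qquad\xi_t=\alpha\langle E_t,V\rangle\mathbf 1\{t<\tau\}.$$
This does not change the law of $\tau$. Since $J/(2\alpha^2)\le m^p/\lambda^2$, it suffices to show that $\tau=S+1$ with probability at least $3/4$.

Let $\mathbb P$ be the law of $(v,Y)$ in the changed experiment. Let $\mathbb P_0$ be the law under which $Y\sim N(0,I_S)$ is independent of $v$. The likelihood ratio is $\mathcal L=\exp\sum_t(\xi_tY_t-\xi_t^2/2)$. Each $\xi_t$ is a function of $(v,Y_{<t})$, and $\sum_t\xi_t^2\le J/2$ always. Therefore
$$\mathbb E_0\mathcal L^2\le e^{J/2}\,\mathbb E_0\exp\textstyle\sum_t(2\xi_tY_t-2\xi_t^2)=e^{J/2}.\tag{5}$$

*Step 2: information about one factor.* Fix $i$. Let $K_i$ be the KL divergence between the laws of $(v_i,Y)$ under $\mathbb P$ and $\mathbb P_0$. Put $V_{-i}=\bigotimes_{l\ne i}v_l$ and $\bar V=\mathbb E[V_{-i}\mid Y,v_i,\tau]$. The chain rule, Proposition 3(1) and Jensen's inequality give
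$$K_i\le\tfrac12\sum_t\mathbb E\big[\mathbb E[\xi_t\mid Y_{\le t},v_i]^2\big]\le\tfrac12\sum_t\mathbb E\big[\mathbb E[\xi_t\mid Y,v_i,\tau]^2\big].$$
The last conditional expectation equals $\alpha\mathbf 1\{t<\tau\}\langle E_t,v_i\otimes\bar V\rangle$, with $v_i$ placed in mode $i$. By Bessel's inequality,
$$K_i\le\tfrac12\alpha^2\,\mathbb E\big[\|v_i\|^2\|\bar V\|_F^2\big].$$

Write $\bar V=\|\bar V\|_F\,D(Y,v_i,\tau)$, where the function $D$ takes values of unit Frobenius norm. Let
$$Z=\max_{t\le S+1}|\langle D(Y,v_i,t),V_{-i}\rangle|.$$
Then $\|\bar V\|_F\le\mathbb E[Z\mid Y,v_i,\tau]$. Under $\mathbb P_0$, the tensor $V_{-i}$ is independent of $(Y,v_i)$. Proposition 3(2) thus gives $\mathbb E_0Z^{2J}\le(S+1)(2J)^{(p-1)J}$.

By (5) and Cauchy–Schwarz, $\|Z\|_{L^4(\mathbb P)}\le\|Z\|_{L^J(\mathbb P)}\le CJ^{(p-1)/2}$. Since $\mathbb E\|v_i\|^4\le3m^2$, we obtain
$$K_i\le C\alpha^2mJ^{p-1}=C\lambda^2\theta^{p-1}m\le C\lambda^2\theta^2m.\tag{6}$$
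The last inequality uses $p\ge3$.

*Step 3: heavily measured directions.* Define $R_i\succeq0$ by $x^\top R_ix=\sum_{\mathbf j}\|\Pi(x\otimes e_{\mathbf j})\|_F^2$. Here $x$ is placed in mode $i$, and $e_{\mathbf j}$ runs over the standard basis of the other modes. Then $\operatorname{tr}R_i=S$.

Let $P_i$ project onto the eigenvectors of $R_i$ with eigenvalue at most $\theta m^{p-1}$. It is a function of $Y$, and $I-P_i$ has rank at most $\theta^2m$. Hence $\mathbb E_0\exp(\|(I-P_i)v_i\|^2/4)\le2^{\theta^2m/2}$. Proposition 3(3) and (6) give
$$\mathbb E\|(I-P_i)v_i\|^2\le C\lambda^2\theta^2m.\tag{7}$$

*Step 4: the remaining directions.* Let $\mathsf A=\Pi(P_1\otimes\dots\otimes P_p)$ and $W=\|\mathsf AV\|_F$. Work under $\mathbb P_0$ and condition on $Y$. View $\mathsf A$ as a tensor of order $p+1$, with one output mode and $p$ input modes.

Consider a partition $\mathcal P$ in which exactly $k$ input modes lie outside the block of the output mode. Then $|\mathcal P|\le k+1$, and
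$$\|\mathsf A\|_{\mathcal P}^2\le\sup_x\sum_{\mathbf j}\|\mathsf A(x\otimes e_{\mathbf j})\|_F^2,$$
where $x$ is a unit tensor on those $k$ modes. The right side is at most $S$ for $k=0$, at most $\theta m^{p-1}$ for $k=1$, and at most $m^{p-k}$ for every $k$.

For an independent standard Gaussian $g_0$ in the output mode, $\|\langle g_0,\mathsf AV\rangle\|_{L^J}\ge c\sqrt J\,\|W\|_{L^J}$. So Proposition 2 yields
$$\|W\|_{L^J}^2\le C\Big(S+J\theta m^{p-1}+\sum_{k=2}^pJ^km^{p-k}\Big)\le C\theta^2m^p.$$
By Markov's inequality, $\mathbb P_0(W>C\theta m^{p/2})\le e^{-J}$. By (5) and Cauchy–Schwarz,
$$\mathbb P(W>C\theta m^{p/2})\le e^{-J/4}\le1/12.\tag{8}$$

*Step 5: conclusion.* By (7), (8) and Gaussian norm concentration, with $\mathbb P$-probability at least $3/4$ the following hold for all $i$:
$$\|v_i\|^2\le2m,\qquad\|(I-P_i)v_i\|\le C\lambda\theta\sqrt m,\qquad W\le C\theta m^{p/2}.$$
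Replacing the factors $v_i$ by $P_iv_i$ one at a time gives $\|\Pi V\|_F^2\le C_1\lambda^2\theta^2m^p$ for a constant $C_1\ge1$. Thus $\alpha^2\|\Pi V\|_F^2\le C_1c_0J$. Take $c_0=1/(2C_1)$. Since $\|\Pi_tV\|_F\le\|\Pi V\|_F$ for all $t$, we get $\tau=S+1$. ∎

**Proof of Lemma 2.** Write the tensor in (3) as $X=s\,u_1\otimes\dots\otimes u_p+W$, with unit vectors $u_i$ and $W=G/(\lambda\sqrt m)$. Condition on the event that $s\in[\frac12,2]$ and $\|W\|_{\rm op}\le C/\lambda$. By norm concentration and a standard net argument, it has probability at least $9/10$.

For $y=(y_1,\dots,y_p)\in\mathbb R^{pm}$, put
$$P(y)=\langle X,y_1\otimes\dots\otimes y_p\rangle,\qquad U(y)=\prod_i\langle u_i,y_i\rangle,\qquad\kappa=(2p)^{-p/2}.$$
Let $\chi_0$ be a smooth cutoff that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a large constant $R$, define
$$h(y)=-\frac8\kappa\,\chi_0(\|y\|/R)\,P(y).$$
Let $\varphi$ be radial and equal to $\|y\|^{p+1}/(p+1)$ for $\|y\|\le2R$. Continue it smoothly, with radial slope at least $1$ and constant slope beyond $3R$. Since $\|X\|_{\rm op}\le3$, property (H1) holds with $B$ depending only on $p$.

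*Property (H2).* Let $r=1/\lambda$, let $y$ be $r$-stable for $F=\varphi+\Psi\circ h$, and put $t=\|y\|$. For $R\le t\le2R$, the radial derivative of $F$ is at least $t^p-Ct^{p-1}\ge1$, where $C$ is independent of $R$. For $t>2R$ it is also at least $1$. So $t<R$, and for some $\vartheta\ge4/\kappa$,
$$\|t^{p-1}y-\vartheta\nabla U(y)\|\le r^p+Ct^{p-1}/\lambda.$$
Let $\omega=1/(8p)$. There is a constant $C_2$ such that the right side is at most $\omega t^p$ whenever $t\ge C_2/\lambda$.

Suppose first that $t\ge C_2/\lambda$. The $i$-th block of $\nabla U(y)$ is parallel to $u_i$, and its inner product with $y_i$ is $U(y)$. So the part of $y_i$ orthogonal to $u_i$ has norm at most $\omega t$, and
$$\big|\,\|y_i\|^2-\vartheta U(y)/t^{p-1}\big|\le\omega t^2.$$
Averaging over $i$ shows that $\vartheta U(y)/t^{p-1}$ is within $\omega t^2$ of $t^2/p$. Hence $0<\vartheta U(y)\le t^{p+1}$, and $\langle u_i,y_i\rangle^2\ge t^2/(2p)$ for all $i$. It follows that $U(y)\ge\kappa t^p$ and $t\ge\vartheta\kappa\ge1$. Therefore $P(y)\ge(\kappa/2-C/\lambda)t^p\ge\kappa/4$, and $h(y)\le-2$.

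Suppose instead that $t<C_2/\lambda$. Let $y'=\ell(u_1,\dots,u_p)$ with $\ell=c/Q'$. Choose $c$ small, and then choose $\lambda/Q'$ large. This ensures $r,t\le\ell$, $h(y')\le-\ell^p$ and $|h(y)|\le\ell^p/2$. Since $\Psi'\ge1$,
$$F(y')-F(y)\le C\ell^{p+1}-\ell^p/2<-r^{p+1}-Q'\|y'-y\|^{p+1}.$$
This contradicts stability.

*Property (H3).* An order-$q$ query to $h$ at $y$ is determined by at most $(q+1)(pm)^q$ linear measurements of $X$, one of which is $P(y)$. Let $N-1$ be the number of such queries that fit in the budget of Lemma 1. On the event of that lemma, each of these queries with $\|y\|\le2R$ has $|P(y)|\le C/\lambda$. Hence $|h(y)|\le1$ at every query. After our conditioning, the event fails with probability at most $\frac14\cdot\frac{10}9<\frac12$. ∎

**Proof of Lemma 3.** Let $h_1,\dots,h_b$ be independent copies of $h$. Let $w_1,\dots,w_b$ be independent uniform unit vectors in $\mathbb R^k$, where $k=\lceil4\log(b^2N)\rceil$. The variables are $x=(y,z_1,\dots,z_b)$ with $z_j\in\mathbb R^k$. Put $\varrho_j=\|z_j-w_j\|$.

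Fix smooth monotone functions with the following properties.

- $\Gamma$ equals $1$ on $[0,0.1]$ and $0$ on $[0.5,\infty)$. Also $\Gamma(0.3)\ge3/4$, and $\Gamma'\le-1$ on $[0.2,0.3]$.
- $\omega$ equals $0$ on $[0,0.2]$ and $\pi/2$ on $[0.3,\infty)$.
- $\Phi$ equals $1$ on $[0,0.1]$ and $0$ on $[5,\infty)$. Also $\Phi'\le-0.1$ on $[0.3,4]$.
- $\chi$ equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Also $|\chi'|\le2$.
- $\varphi_0$ equals $0$ on $[0,2]$ and has slope $1$ on $[3,\infty)$.

Write $\omega_j=\omega(\varrho_j)$. For a large constant $C_1=C_1(B)\ge12(B+1)$, define
$$a_j=\sin^2\omega_j\prod_{i<j}\cos^2\omega_i,\qquad g_j=h_j(y)-\beta\chi(h_j(y))\Phi(\varrho_j),$$
$$\bar h=-C_1\sum_j\Gamma(\varrho_j)+\sum_ja_jg_j,\qquad\bar\varphi=\varphi(y)+\sum_j\varphi_0(\|z_j\|).$$
The weights $a_j$ select the first stage whose target $w_j$ has not been reached. Solving $h_j$ switches on a force toward $w_j$. Note that $\sum_ja_j\le1$ and $|g_j|\le B+1$.

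With $s^{p+1}=C_1b/3$, the new pair is
$$\varphi^+(x)=\bar\varphi(sx)/s^{p+1},\qquad h^+(x)=\bar h(sx)/s^{p+1}.$$
This rescaling maps $r$-stable points to $(r/s)$-stable points and preserves $Q'$. It also preserves the range of $\Psi'$ in (H2).

*Property (H1).* Let $\partial$ denote differentiation along a unit vector whose $z_j$-block is $e_j$. The norm of a symmetric tensor is attained on the diagonal, so it suffices to bound the powers of $\partial$.

For $1\le l\le p+1$ we have $|\partial^l\omega_j|\le C\|e_j\|$. Let $\Sigma=\sum_j\varsigma_j\omega_j$, with independent uniform signs $\varsigma_j$. By Khintchine's inequality, each fixed moment of $\partial^l\Sigma$ is bounded by a constant. So $\mathbb E|\partial^le^{\mathrm i\Sigma}|^2\le C$.

The Walsh coefficients of $e^{\mathrm i\Sigma}$ are $\psi_I=\prod_{j\in I}\mathrm i\sin\omega_j\prod_{j\notin I}\cos\omega_j$, and $a_j=\sum_{\min I=j}|\psi_I|^2$. The Leibniz rule, Cauchy–Schwarz and Parseval give $\sum_j|\partial^la_j|\le C$. Thus the derivatives of $\sum_ja_jg_j$ up to order $p+1$ are bounded in terms of $B$ and $p$.

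Next, $|\partial^l\sum_j\Gamma(\varrho_j)|\le C\sum_j\|e_j\|^l$. This is at most $Cb$ for $l=0$, at most $C\sqrt b$ for $l=1$, and at most $C$ for $l\ge2$. The last bound also holds for $\sum_j\varphi_0(\|z_j\|)$. Rescaling multiplies the $l$-th derivative by $s^{l-p-1}$. Since $s^{p+1}\ge b$ and $s^p\ge\sqrt b$, property (H1) follows.

*Property (H2).* Let $x$ be $r$-stable for $F=\bar\varphi+\Psi\circ\bar h$, where $1\le\Psi'\le A/(1+2\beta)$. Move $z_j$ radially away from $w_j$ at unit speed. The derivative of $\bar\varphi$ is nonnegative, and it is at least $1/2$ if $\|z_j\|\ge3$. The derivative of $\bar h$ is
$$C_1|\Gamma'(\varrho_j)|+\omega'(\varrho_j)\frac{\partial}{\partial\omega_j}\sum_la_lg_l+a_j\beta\chi(h_j(y))|\Phi'(\varrho_j)|.\tag{9}$$
The middle term vanishes unless $\varrho_j\in[0.2,0.3]$, and its absolute value is at most $2(B+1)\max\omega'$. For large $C_1$, expression (9) is therefore nonnegative everywhere and at least $1$ on that interval. Since $\|\nabla F(x)\|<\beta/10$, every $j$ has $\|z_j\|<3$ and $\varrho_j\notin[0.2,0.3]$.

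Suppose that some $\varrho_j$ exceeds $0.3$, and take the first such $j$. Then $a_j=1$ and all other weights vanish. As a function of $y$ alone, $F$ equals $\varphi+\tilde\Psi\circ h_j$ with $1\le\tilde\Psi'\le A$. Stability passes to this restriction, so (H2) gives $h_j(y)\le-2$. But $\varrho_j\in(0.3,4)$, so (9) is at least $\beta/10$, a contradiction.

Hence all $\varrho_j<0.2$. Then $\bar h\le-\frac34C_1b\le-2s^{p+1}$, as required.

*Property (H3).* Consider an idealized game played in stages. In stage $j$, the algorithm knows $(h_i,w_i)$ for $i<j$. Its queries are answered by the function obtained from $\bar h$ by setting $\Gamma(\varrho_l)=0$ and $\omega_l=\pi/2$ for all $l\ge j$. The stage ends with its first query satisfying $h_j(y)<-1$.

Before that query, $\chi\circ h_j$ and all its derivatives vanish at the queried points. Each answer is then determined by known data and one order-$q$ query to $h_j$. This has two consequences.

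First, given the earlier stages, stage $j$ lasts at least $N$ queries with probability at least $1/2$. By Hoeffding's inequality, the first $\lceil b/4\rceil$ stages take at least $bN/16$ queries, except with probability $e^{-1}$.

Second, each query of stage $j$ is independent of $w_l$ for $l\ge j$. By the spherical cap bound, it has $\varrho_l\le1/2$ with probability at most $e^{-k/4}$. By a union bound, this happens at some query of index below $bN/16$ with probability at most $1/10$.

Outside these two events, the true and idealized games agree on all queries of index below $bN/16$. Each such query lies in a stage $j\le\lceil b/4\rceil$, so it satisfies
$$\bar h\ge-C_1(j-1)-C_1/12\ge-C_1b/3.$$
This says that $h^+\ge-1$. Finally, $e^{-1}+1/10<1/2$. ∎

**Proof of Theorem 1.** Constants may now depend on $a$.

*Lower bound.* Let $K=\lceil4/a\rceil$, and define $\beta$ by $(1+2\beta)^K=2$. Let $B$ be the smoothness bound obtained from Lemma 2 after $K$ applications of Lemma 3. It does not depend on $Q'$ or $b$.

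Put $Q'=6BQ$ and $m=\lfloor d/(2p)\rfloor$. Start from Lemma 2, decrease $r$ by a constant factor so that $r^p<\beta/10$, and apply Lemma 3 $K$ times. This gives a $(B,1,r,N)$-hard pair with
$$r\ge cQ^{-1}b^{-K/(p+1)},\qquad N\ge\max\{2,\ cQ^{-12}d^{p-q}b^K\}.$$

Choose $b=\lfloor(c'Q^{-(p+1)}\epsilon^{-(p+1)/p})^{1/K}\rfloor$, with $c'\le1$ small enough that $r\ge4B\epsilon^{1/p}$. The hypotheses give $32\le b\le\epsilon^{-a/2}\le\sqrt d$. So the number of additional variables is $O(\sqrt d\log d)\le d/2$. Pad with unused coordinates to reach dimension $d$.

The function $f=(\varphi+h)/(2B)$ lies in $\mathcal F_p(d)$. By Young's inequality, an $(\epsilon,Q)$-local minimum $x$ of order $p$ satisfies
$$f(x+z)\ge f(x)-2\epsilon^{(p+1)/p}-(Q+2)\|z\|^{p+1}.$$
Thus $x$ is $r$-stable for $\varphi+h$, and $h(x)\le-2$. Count the output as one more query. By (H3), an algorithm with fewer than $N-1$ queries succeeds with probability at most $1/2$. Since $N-1\ge N/2$, the lower bound follows.

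*Upper bound.* We use the regularized Taylor method, as in Cartis et al. [2020]. At $x$, let $z^*$ be a global minimizer of the degree-$p$ Taylor polynomial plus $2\|z\|^{p+1}/(p+1)!$. Move to $x+z^*$, and stop there if $\|z^*\|\le\epsilon^{1/p}/2$. Each step decreases $f$ by at least $\|z^*\|^{p+1}/(p+1)!$. So there are $O(\epsilon^{-(p+1)/p})$ steps.

Let $E(z)$ be $f(x+z)$ minus the regularized model. Then
$$\|\nabla E(z)\|\le\frac{3\|z\|^p}{p!},\qquad\|\nabla^2E(z)\|\le\frac{3\|z\|^{p-1}}{(p-1)!}.$$
At the final point $y=x+z^*$ we have $\|\nabla f(y)\|=\|\nabla E(z^*)\|\le\epsilon/16$. Moreover $\|\nabla^2E(z^*+w)\|\le3\|z^*\|^{p-1}+3\|w\|^{p-1}$. Since $z^*$ minimizes the model,
$$f(y+w)-f(y)-\langle\nabla f(y),w\rangle\ge E(z^*+w)-E(z^*)-\langle\nabla E(z^*),w\rangle\ge-\tfrac38\delta\|w\|^2-\tfrac14\|w\|^{p+1}.$$

Coordinate differences of $\nabla^qf$ at $O(d^{p-q})$ points give the Taylor coefficients to any prescribed precision. All the inequalities above have slack, so a sufficiently small difference step preserves the conclusion. ∎

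### B.2 Proofs for the Algorithm

Until the end of the proof of Theorems 2 and 3, we use the units of Section 3. In these units $L,\Delta\ge1$.

If $e$ is a unit vector with $e^\top\nabla^2f(y)e\le-\lambda<0$, then the odd Taylor terms cancel in expectation. This gives
$$\mathbb E_\varsigma f(y+\varsigma\sqrt\lambda\,e)\le f(y)-\tfrac{11}{24}\lambda^2.\tag{10}$$

**Proof of Lemma 4.** Both Hessians $\nabla^2f(x\pm z)$ are at least $-(\lambda+\frac18)I$. They differ from $H\pm T[z]$ by at most $\mu/2$ in norm. Hence
$$|T[z,u,u]|\le u^\top Hu+(\lambda+\mu)\|u\|^2.$$
If there is no jump, then $\lambda<5\mu$, and (4) follows. If there is a jump, take $u=z$ and use Taylor's theorem:
$$f(x\pm z)-f(x)\le\mu^2+\frac{\mu^2}2+\frac{2\mu^2+\lambda\mu}6+\frac{\mu^2}{24}\le\frac{\lambda^2}8.$$
Adding (10) proves the claim. ∎

**Proof of Lemma 5.** A jump in Step 1 is covered by (10). If there is none, then $H\succeq-\frac14I$, and $\hat A:=\hat H+\mu I$ satisfies $\hat A\succeq\frac58\mu I$ and $\hat A\succeq H$. The exact output of Filter has $\|z\|\le0.8\sqrt\mu$ and $z^\top Hz\le0.4\mu^2$. With the permitted error, it still meets the hypotheses of Lemma 4. This proves the claims about jumps.

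Let $A_1=H+I$ and
$$\Theta=\max_{u\ne0}\frac{T[u,u,u]}{\|u\|^2\|u\|_{A_1}}.$$
By Taylor's theorem and completing the square,
$$f(x+z)-f(x)-\langle\nabla f(x),z\rangle+\frac{\|z\|^2}2\ge\frac{\|z\|_{A_1}^2}2-\frac{\Theta\|z\|^2\|z\|_{A_1}}6-\frac{\|z\|^4}{24}\ge-\Big(\frac{\Theta^2}{72}+\frac1{24}\Big)\|z\|^4.$$
If $x$ is not a $(1,800d)$-local minimum, it follows that $\Theta^2>2\cdot168^2d$.

Let $u$ be a unit maximizer. Put $\ell=\|u\|_{A_1}^2\in[\frac34,L+1]$, $\gamma=\Theta\sqrt\ell$ and $w=T[u,u,\cdot]$. The first-order condition for $u$ reads
$$w=\tfrac\gamma3\big(2u+A_1u/\ell\big).$$
In particular, $\|w\|\le2L\gamma$.

Choose a scale $\mu\in[\ell,2\ell]$ from Step 2, and let $A=H+\mu I$. Since $A^{-1}A_1\succeq0$,
$$\|A^{-1}w\|\ge\langle u,A^{-1}w\rangle\ge\frac{2\gamma}{3\,u^\top Au}\ge\frac\gamma{3\mu}.$$
As $\|A^{-1}\hat A\|\le4/3$, we get $\|\hat A^{-1}w\|\ge\gamma/(4\mu)$.

A fixed coordinate of a uniform unit vector has absolute value at least $1/(2\sqrt d)$ with probability at least $1/2$. So each trial at scale $\mu$ has, with probability at least $1/2$,
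$$|T[z,u,u]|=|\langle w,z\rangle|\ge\frac{\gamma\sqrt\mu}{16\sqrt d}-\frac\gamma{50\sqrt d}\ge\frac{\gamma\sqrt\mu}{24\sqrt d}>7\mu.$$
This violates (4), so that trial jumps. ∎

**Proof of Theorems 2 and 3.** *The estimator.* Between two refreshes, the change in $v-\nabla f(x)$ is a martingale with one increment per sample. Its increments have norm at most $2/\iota$. Its predictable variation is at most $\sum L^2\|x^+-x\|^2/b\le1/\iota$. Proposition 4 also bounds the error of an online refresh. Hence $\|v-\nabla f(x)\|\le1/8$ throughout a run of polynomial length, with high probability.

Call it a *failure* if this bound is violated, if a routine misses its specification, or if a wrong point is accepted. We stop the analysis at the first failure.

*Progress.* A gradient step of length $s=1/(4L)$ decreases $f$ by at least $\frac38s-\frac L2s^2=s/4$. Escape is called only when $\|\nabla f(x)\|\le5/8$. By Lemma 5, a jump of length $s$ has expected decrease at least $c(1+s)$.

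Since $f\ge f(x_0)-\Delta$, the path length plus the number of jumps has expectation $O(\Delta)$. By Markov's inequality, it exceeds a budget $C\Delta$ with probability at most $1/4$. We restart from $x_0$ when this happens. Then $O(\log(2/\zeta))$ runs suffice with probability $1-\zeta/2$. A large enough $\iota$, together with the logarithmic factors in Proposition 5, bounds the probability of any failure by $\zeta/2$.

*Cost.* A run has $O(L\Delta)$ steps and $O(1+L\Delta/\sqrt B)$ refreshes. So the estimator costs $\widetilde O(B+\sqrt B\,L\Delta)$. There are $O(\Delta)$ calls to Escape. With $k=\min\{n,\widetilde O(L^2)\}$, each costs
$$\widetilde O(k+k^{3/4}\sqrt L)=\widetilde O(\min\{\sqrt n\,L,\ L^2\}).$$
Substituting (2) gives Theorem 3 and the first term in Theorem 2.

*The accelerated version.* The second term in Theorem 2 is the smaller one only when $n\le L^2$. In that case we use full gradients and proceed in rounds. Let $c_0=10^{-3}$.

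A round at $x$ first performs Step 1 of Escape. If there is no jump, then $A=H+I\succeq\frac34I$. Starting from $z_0=0$, the round computes, for $0\le k<K=\lceil\log_2(L+1)\rceil$,
$$\varrho_k=\nabla f(x+z_k)+z_k,\qquad z_{k+1}=z_k-A^{-1}\varrho_k.$$
Each linear system is solved to relative error $1/10$ in the $A$-norm. For each new nonzero iterate $z$, the round runs $\mathrm{Probe}(x,\bar z,1)$ with
$$\bar z=\frac z{2\|z\|_A+|\langle\nabla f(x),z\rangle|}.$$
Lemma 4 applies to $\bar z$, and a jump ends the round. Otherwise (4) gives $|T[\bar z,u,u]|\le8\|u\|_A^2$ for all $u$. There are now two cases.

If $\|z_1\|_A\ge c_0$, the round stops after its first probe and moves to $x+t\bar z_1$, where $t=c_0/10$. Here $\langle\nabla f(x),z_1\rangle\le-\frac12\|z_1\|_A^2$, so $\langle\nabla f(x),\bar z_1\rangle\le-c_0/5$. By Taylor's theorem, $f$ changes by at most $-tc_0/5+t^2=-c_0^2/100$.

If $\|z_1\|_A<c_0$, then $\nu:=\|\nabla f(x)\|_{A^{-1}}\le c_0/0.9$. We claim that $\|\varrho_k\|_{A^{-1}}\le2^{-k}\nu$ as long as there is no jump. Suppose this holds up to $k$. Then $z_k$ and $z_{k+1}$ have $A$-norm at most $3c_0$. By their probes and linearity of $T$, every $z$ on the segment between them satisfies
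$$|u^\top(\nabla^2f(x+z)-H)u|\le80c_0\|u\|_A^2.$$
Hence $\|\varrho_{k+1}\|_{A^{-1}}\le(0.1+88c_0)\|\varrho_k\|_{A^{-1}}$, which proves the claim.

It follows that $\|\nabla f(x+z_K)\|\le\|z_K\|+\sqrt{L+1}\,2^{-K}\nu\le1$ and $f(x+z_K)\le f(x)+10c_0^2$. The round ends with $\mathrm{Escape}(x+z_K)$. This call either accepts, or decreases $f$ by at least $1/192$ in expectation.

Every round but the last thus decreases $f$ by a constant in expectation. The budget argument above gives $O(\Delta)$ rounds per run. Each costs $\widetilde O(n+n^{3/4}\sqrt L)=\widetilde O(n^{3/4}\sqrt L)$. Substituting (2) completes the proof. ∎

**Proof of Proposition 1.** Since $\|X\|_F/m\le\|X\|_{\rm op}\le\|X\|_F$, trying $O(\log m)$ scalings lets us assume $\|X\|_{\rm op}\in[\frac12,1]$. Define $P$, $\varphi$ and $\chi_0$ as in the proof of Lemma 2, with $p=3$ and piecewise polynomial transitions. Let $F(y)=\varphi(y)-\chi_0(\|y\|/R)P(y)$. Then $L,M,\Delta=O(1)$.

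Let $y$ be an $(\epsilon,Q)$-local minimum of order three with $\epsilon=cQ^{-3/2}$, and put $t=\|y\|$. As before, $t<R$. Condition (1) gives $\nabla^2P(y)\preceq(3t^2+\delta)I$. The diagonal blocks of $\nabla^2P$ vanish, so each off-diagonal block has norm at most $3t^2+\delta$. Hence $\|\nabla^2F(y)\|\le9t^2+2\delta$.

Let $u=(u_1,u_2,u_3)/\sqrt3$, where the unit vectors $u_i$ attain $\|X\|_{\rm op}$. If $t\le1/20$, then
$$\nabla^3F(y)[u,u,u]=6\langle y,u\rangle-6P(u)\le-1/4.$$
Apply (1) with $z=su$ and $s=1/(48(Q+1)M)$. Taylor's theorem gives $9t^2+3\delta\ge s/24$. So in every case $t\ge c'/\sqrt Q$, provided that $c$ is small.

Finally, $3P(y)=t^4-\langle\nabla F(y),y\rangle\ge t^4/2$. The normalized blocks of $y$ therefore achieve a value of at least $t/6=\Omega(\|X\|_{\rm op}/\sqrt Q)$. ∎
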